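\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{\bf Stochastic Approximation with Unbounded Markovian Noise:\\ A Short Proof of the General-Purpose Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for queues and inventory systems are driven by Markov chains with unbounded state spaces. Haque and Maguluri \cite{HM} proved a general-purpose theorem that turns a Lyapunov drift condition into finite-time mean-square bounds for such algorithms. We give a one-page proof of this theorem, with its stated constants.

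Earlier proofs accumulate error terms, unroll a recursion, and estimate a sum of products for each step-size schedule. We observe that after a constant is subtracted from the Poisson correction, one of these error terms becomes negative and cancels all the others. The resulting potential contracts with no additive error, so there is no sum to estimate. The argument treats constant and diminishing step sizes together, and it adapts to the companion theorem for bounded noise without projection.
\end{abstract}

\section{Introduction}
Stochastic Approximation (SA) \cite{RM} finds the root of an operator from noisy evaluations, and it underlies Temporal Difference (TD) learning, $Q$-learning and stochastic gradient methods. In Reinforcement Learning the samples come from a single trajectory, so the noise is Markovian. In queueing and inventory models it is also unbounded.

The main theorem of \cite{HM} covers this situation. Its proof consists of a one-step inequality, six supporting lemmas, a lemma on step sizes, and two corollaries imported from \cite{CMSS}, which estimate
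\begin{equation}\label{eq:sum}
\sum_{n=0}^k\alpha_n^2\prod_{j=n+1}^k(1-\eta\alpha_j)
\end{equation}
for the various schedules. Here $\alpha_k$ is the step size and $\eta$ is the drift rate. This paper shows that much of this work can be avoided. We make three contributions.

\medskip\noindent\textbf{A Short Proof for Unbounded Markov Noise:} We prove the following statement directly from the assumptions. Both parts of the main theorem of \cite{HM} follow from it.
\begin{itheorem}
Consider projected SA under the drift and noise assumptions of \cite{HM}. If the step sizes are non-increasing and the increments of $1/\alpha_k$ are at most some $\delta<\eta$, then the mean-square error is at most an explicit multiple of $\alpha_k$ plus a transient of order $\exp(-\eta\sum_{j\le k}\alpha_j)$.
\end{itheorem}

\noindent\textbf{Methodological Contribution:} Like earlier proofs, ours starts from the Poisson equation. It gives a bounded sequence of corrections $h_k$ such that the expected Lyapunov function $\psi_k$ satisfies
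\[
\psi_{k+1}+\alpha_kh_{k+1}\le(1-\eta\alpha_k)\psi_k+\alpha_kh_k+O(\alpha_k^2).
\]
Two things prevent this from being a contraction. One is the $O(\alpha_k^2)$ term. The other is that $h_k$ has coefficient $\alpha_k$ on the right, where $(1-\eta\alpha_k)\alpha_{k-1}$ is needed. The proof in \cite{HM} bounds both and adds them, which leads to \eqref{eq:sum}.

We make them cancel. The inequality is unchanged when the same constant is subtracted from every $h_k$. The mismatch $\alpha_k-(1-\eta\alpha_k)\alpha_{k-1}$ is at least a positive multiple of $\alpha_k^2$. So once $h_k$ has been shifted far enough below zero, the mismatch absorbs the entire $O(\alpha_k^2)$ term. One algebraic identity then replaces the rearrangement lemma, the step-size lemma, the unrolling and both imported corollaries. The remaining estimates reduce to the product rule for a single scalar function.

\medskip\noindent\textbf{Bounded Noise and the Role of the Hypotheses:} A variant of the same potential gives all three bounds of \cite{HM} for unprojected SA with bounded noise. We also give two small examples. The first shows that smoothness must be read as it is used in the proof in \cite{HM}, namely as a Lipschitz condition on the gradient. The second shows that a supplementary bound in the appendix of \cite{HM} needs one more condition on the step sizes.

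\section{Related Work}
\noindent\textbf{Finite Time Bounds for Stochastic Approximation:} The Lyapunov approach is developed in \cite{CMSS} and surveyed in \cite{CM}, where the mean-square analysis ends by evaluating \eqref{eq:sum} for each schedule. Markovian noise is often handled through mixing times \cite{BRS,SY}. Simplified analyses exist for TD learning \cite{Mitra} and for contractive SA \cite{Chandak}. The theorem considered here assumes neither mixing nor contraction.

\medskip\noindent\textbf{Poisson Equation for Markov Chains:} Its use in SA goes back to \cite{MP,BMP}. Recent finite-time applications include \cite{HM,CHB,BS}. Our Lemma \ref{lem:step} is the standard one-step inequality of this method, in essentially the form found in \cite{HM}. We prove it again and claim no novelty for it.

\medskip\noindent\textbf{Perturbed Lyapunov Functions:} Adding a small correction to a Lyapunov function to handle correlated noise is a classical device \cite{KY}. The closest recent work is that of Liu, Xie and Zhang \cite{LXZ} on contractive SA with uniformly bounded noise coefficients. They add the Poisson correction and a \emph{positive} offset of order $\alpha_k^2$, because their almost sure analysis needs a nonnegative potential. Their drift inequality holds for large $k$ and retains errors of order $\alpha_k^2+|\alpha_{k+1}-\alpha_k|$, so a recursion remains to be solved. Our offset is \emph{negative} and of order $\alpha_k$. It gives up nonnegativity and removes the errors for every $k\ge0$.

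\medskip\noindent\textbf{Chung's Lemma:} Comparing the solution of a scalar recursion with a multiple of the step size is an idea of Chung \cite{Chung}. See \cite{JLMQ} for general step sizes and \cite[Part II]{BMP} for $L^2$ bounds of order $\alpha_k$ under Markovian noise. Our offset is a comparison of this kind. What we add is to place it inside the Poisson correction, where it disposes of the mismatch and the second-order terms in one step.

\section{Problem Setting and Main Result}
We keep the setting and constants of \cite{HM}. Let $\{Y_k\}$ be a Markov chain on $\mathcal Y$ with kernel $P$ and unique stationary distribution $\mu$. Let $x^*$ be a root of $\bar F(x)=\E_{Y\sim\mu}[F(x,Y)]$. The set $\X\ni x^*$ is either a closed $\ell_2$-ball or $\R^d$, and $\Pi_\X$ is the Euclidean projection onto it. Starting from $x_0\in\X$ and $Y_0=y_0$, the algorithm is
\[
x_{k+1}=\Pi_\X(x_k+\alpha_kG_k),\qquad G_k=F(x_k,Y_k)+M_k.
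\]
Given $\mathcal F_k=\sigma(Y_0,M_0,\dots,Y_{k-1},M_{k-1},Y_k)$, the state $Y_{k+1}$ has law $P(Y_k,\cdot)$. Fix two norms $\|\cdot\|_c,\|\cdot\|_s$ and positive constants with $\|x\|_s\le u_{cs}\|x\|_c$ and $l_{2s}\|x\|_2\le\|x\|_s\le u_{2s}\|x\|_2$. The dual of $\|\cdot\|_s$ is $\|\cdot\|_{s^*}$.

\begin{assumption}\label{as:F}
For $x\in\X$ and $y\in\mathcal Y$, $\|F(x,y)\|_c\le A_1(y)\|x-x^*\|_c+B_1(y)$.
\end{assumption}

\begin{assumption}\label{as:V}
The Poisson equation $V_x(y)=F(x,y)+(PV_x)(y)-\bar F(x)$ has a solution such that, for $x,x'\in\X$ and $y\in\mathcal Y$,
\[
\|V_{x'}(y)-V_x(y)\|_c\le A_2(y)\|x'-x\|_c,\qquad\|V_{x^*}(y)\|_c\le B_2(y).
\]
For $i=1,2$, the functions $A_i,B_i$ are nonnegative, and there are constants $\hat A_i\ge1$ and $\hat B_i$, depending on $y_0$, with $\E[A_i^2(Y_k)]\le\hat A_i^2$ and $\E[B_i^2(Y_k)]\le\hat B_i^2$ for all $k$.
\end{assumption}

\begin{assumption}\label{as:M}
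$\E[M_k\mid\mathcal F_k]=0$ and $\|M_k\|_c\le A_3\|x_k-x^*\|_c+B_3$, where $A_3,B_3\ge0$.
\end{assumption}

\begin{assumption}\label{as:Phi}
There are a differentiable function $\Phi$ and $\eta,L_s,l,u>0$ such that, for all $x,x'\in\R^d$,
\begin{align}
&\langle\nabla\Phi(x-x^*),\bar F(x)\rangle\le-\eta\Phi(x-x^*),\label{eq:drift}\\
&\|\nabla\Phi(x')-\nabla\Phi(x)\|_{s^*}\le L_s\|x'-x\|_s,\label{eq:smooth}\\
&l\Phi(x)\le\|x\|_c^2\le u\Phi(x),\label{eq:equiv}\\
&\Phi(\Pi_\X(x)-x^*)\le\Phi(x-x^*).\label{eq:proj}
\end{align}
\end{assumption}

\begin{remark}
Integrating \eqref{eq:smooth} along a segment gives
\begin{equation}\label{eq:upper}
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac{L_s}{2}\|x'-x\|_s^2.
\end{equation}
Smoothness is displayed in \cite{HM} as \eqref{eq:upper}, while the proof there treats $\Phi$ as convex and uses \eqref{eq:smooth}. For differentiable convex $\Phi$, the two conditions are equivalent with the same constant \cite[Theorem 5.8]{Beck}. We do not need convexity. With \eqref{eq:upper} alone the theorem is false, as Appendix \ref{app:smooth} shows.
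\end{remark}

\begin{assumption}\label{as:step}
$\alpha_k=\alpha/(k+K)^\xi$ with $\alpha>0$, $K\ge2$ and $\xi\in[0,1]$.
\end{assumption}

Write $t_k=\sum_{j=0}^k\alpha_j$. Under Assumption \ref{as:step}, put $\kappa=\eta+\xi/\alpha$ and $T_k=\alpha\int_K^{k+K}t^{-\xi}\,dt$. Then $T_k\le t_k$.

\subsection{Unbounded State Space}
Let $\X$ be a ball, let $M=2\max_{x\in\X}\|x\|_c$, and set
\begin{gather*}
\hat C(y_0)=(\hat A_1^2+\hat A_2^2+A_3^2)M^2+\hat B_1^2+\hat B_2^2+B_3^2,\qquad
\varphi_1=\frac{uL_su_{2s}u_{cs}^2}{l_{2s}},\\
C=\varphi_1\hat C(y_0),\qquad\varphi_0=\frac ul\|x_0-x^*\|_c^2+2C.
\end{gather*}

\begin{theorem}\label{thm:main}
Let $\X$ be an $\ell_2$-ball and let Assumptions \ref{as:F}--\ref{as:Phi} hold. Let $\alpha_k>0$ be non-increasing, with $1/\alpha_{k+1}-1/\alpha_k\le\delta<\eta$ for all $k$. Put $\tau=\max\{\alpha_0,1/(\eta-\delta)\}$. Then for all $k\ge0$,
\begin{equation}\label{eq:main}
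\E\|x_{k+1}-x^*\|_c^2\le\frac ul\|x_0-x^*\|_c^2\,e^{-\eta t_k}+(2+4\tau)C\alpha_k.
\end{equation}
For the step sizes of Assumption \ref{as:step}, the following bounds hold for all $k\ge0$.
\begin{enumerate}[(a)]
\item If $\alpha_k\equiv\alpha\le1$, then
\[
\E\|x_{k+1}-x^*\|_c^2\le\varphi_0e^{-\eta\alpha k}+3C\alpha+\frac{6C\alpha}{\eta}.
\]
\item If $\xi=1$, $\alpha>1/\eta$ and $K\ge\max\{\alpha,2\}$, then
\[
\E\|x_{k+1}-x^*\|_c^2\le\varphi_0\Big(\frac{K}{k+K}\Big)^{\eta\alpha}+\frac{C\alpha}{k+K}+\frac{4(6+4\eta)Ce\alpha^2}{(\eta\alpha-1)(k+K)}.
\]
\item If $0<\xi<1$, $K\ge\max\{\alpha^{1/\xi},2\}$ and $K^{1-\xi}\ge2\xi/(\eta\alpha)$, then
\[
\E\|x_{k+1}-x^*\|_c^2\le\varphi_0e^{-\eta T_k}+C\alpha_k+\frac{2(6+4\kappa)C\alpha_k}{\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) are the main theorem of \cite[Section 3.1]{HM}, with the same constants and the same ranges of $\alpha$ and $K$. Part (c) is the supplementary bound of \cite[Appendix A]{HM}. It is printed there without the last condition on $K$, and Appendix \ref{app:K} shows that it fails in that form.
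\end{remark}

\subsection{Bounded State Space}
Now let $\X=\R^d$, and suppose that for $i=1,2$ the functions $A_i(\cdot),B_i(\cdot)$ are bounded by constants $A_i\ge1$ and $B_i$. Set
\begin{gather*}
A=(A_1+A_3+1)^2,\qquad B=(B_1+B_3+B_2/A_2)^2,\\
\varrho_1=uL_su_{cs}^2A_2,\qquad\varrho_0=\frac{2u(1+2A\varrho_1)}{l}\|x_0-x^*\|_c^2+4B\varrho_1.
\end{gather*}

\begin{theorem}\label{thm:bdd}
In this setting, let Assumptions \ref{as:F}--\ref{as:step} hold, with $A\varrho_1\alpha_0\le\eta/(5+2\kappa)$. Then for all $k\ge0$,
\[
\E\|x_{k+1}-x^*\|_c^2\le\varrho_0e^{-\eta t_k/2}+\frac{8(4+\kappa)}{\eta}B\varrho_1\alpha_k.
\]
\end{theorem}

\begin{remark}
This contains the three bounds of \cite[Section 3.2 and Appendix A]{HM}. Each has the form $\varrho_0e^{-\eta T_k/2}+\Gamma B\varrho_1\alpha_k$, with the following conditions and values of $\Gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
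\begin{tabular}{lll}
Schedule & Condition & $\Gamma$\\\hline
$\xi=0$, $\alpha\le1$ & $A\varrho_1\alpha_0\le\eta/(5+2\eta)$ & $18+40/\eta$\\
$\xi=1$, $\alpha>2/\eta$ & $A\varrho_1\alpha_0\le1/(5\alpha+8)$ & $2+8(5+4\eta)e\alpha/(\eta\alpha/2-1)$\\
$0<\xi<1$ & $A\varrho_1\alpha_0\le\eta/(10+4\kappa)$ & $2+8(5+2\kappa)/\eta$
\end{tabular}
\end{center}
In every row the condition implies ours and $\Gamma\ge8(4+\kappa)/\eta$. For the first row use $\kappa=\eta$. For the second use $\kappa\le3\eta/2$ and $1/(5\alpha+8)\le\eta/(10+8\eta)$.
\end{remark}

Both theorems are proved in Appendix \ref{app:proof}.

\section{Conclusion}
The Poisson correction in the analysis of SA can be shifted by an arbitrary constant. A suitable shift makes the corrected Lyapunov function contract with no additive error, and the general-purpose theorem of \cite{HM} follows at once. Since the constants are preserved, the bounds proved here can be used wherever that theorem is applied.

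\appendix
\section{Proof of the Main Theorems \ref{thm:main} and \ref{thm:bdd}}\label{app:proof}

\noindent\textbf{Common Notation:} Put $L=uL_su_{cs}^2$ and
\[
\Psi(x)=u\Phi(x-x^*),\quad h(x,y)=\langle\nabla\Psi(x),V_x(y)\rangle,\quad\psi_k=\E[\Psi(x_k)],\quad h_k=\E[h(x_k,Y_k)].
\]
By \eqref{eq:equiv}, $\E\|x_k-x^*\|_c^2\le\psi_k$ and $\psi_0\le\frac ul\|x_0-x^*\|_c^2$, so it suffices to bound $\psi_k$. Also $\Psi$ attains its minimum $0$ at $x^*$, so $\nabla\Psi(x^*)=0$. Then \eqref{eq:upper} gives $\|x-x^*\|_c^2\le\Psi(x)\le\frac L2\|x-x^*\|_c^2$, whence $L\ge2$. For $x,x'\in\X$, \eqref{eq:smooth} and Assumption \ref{as:V} give
\begin{align}
|h(x,y)|&\le L\|x-x^*\|_c\|V_x(y)\|_c,\label{eq:h}\\
h(x',y)-h(x,y)&=\langle\nabla\Psi(x')-\nabla\Psi(x),V_{x'}(y)\rangle+\langle\nabla\Psi(x),V_{x'}(y)-V_x(y)\rangle\nonumber\\
&\le uL_su_{cs}\big(\|x'-x\|_s\|V_{x'}(y)\|_c+A_2(y)\|x-x^*\|_s\|x'-x\|_c\big).\label{eq:lip}
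\end{align}
Set $\alpha_{-1}=\alpha_0$ and $\delta_k=1/\alpha_k-1/\alpha_{k-1}$. For every real $\rho$,
\begin{equation}\label{eq:id}
\alpha_k-(1-\rho\alpha_k)\alpha_{k-1}=(\rho-\delta_k)\,\alpha_k\alpha_{k-1}.
\end{equation}
In both theorems each $x_k$ is a bounded random variable, so all expectations below are finite.

\begin{lemma}\label{lem:step}
Let $R_k=\frac L2\|G_k\|_c^2+\alpha_k^{-1}\big(h(x_{k+1},Y_{k+1})-h(x_k,Y_{k+1})\big)$. Then
\begin{equation}\label{eq:step}
\psi_{k+1}+\alpha_kh_{k+1}\le(1-\eta\alpha_k)\psi_k+\alpha_kh_k+\alpha_k^2\E[R_k].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:proj}, \eqref{eq:upper} and the definition of $R_k$,
\[
\Psi(x_{k+1})+\alpha_kh(x_{k+1},Y_{k+1})\le\Psi(x_k)+\alpha_k\langle\nabla\Psi(x_k),G_k+V_{x_k}(Y_{k+1})\rangle+\alpha_k^2R_k.
\]
The Poisson equation and Assumption \ref{as:M} give $\E[G_k+V_{x_k}(Y_{k+1})\mid\mathcal F_k]=\bar F(x_k)+V_{x_k}(Y_k)$. Take expectations and apply \eqref{eq:drift}.
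\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: $|h_k|\le C$ and $\E[R_k]\le4C$.}
On $\X$ we have $\|x-x^*\|_c\le M$ and $\|V_x(y)\|_c\le A_2(y)M+B_2(y)$. Since $L\le\varphi_1$ and $\hat A_1\ge1$, \eqref{eq:h} gives
\[
|h_k|\le\varphi_1\E\big[M^2+A_2^2(Y_k)M^2+B_2^2(Y_k)\big]\le C.
\]
Let $D$ be the Euclidean diameter of the ball $\X$. Every vector of Euclidean length $D$ is a difference of two points of $\X$, so $D\|v\|_c\le M\|v\|_2$ for all $v$. As $\|x-x^*\|_s\le u_{2s}D$, the right side of \eqref{eq:lip} is at most
\[
uL_su_{cs}u_{2s}\|x'-x\|_2\,H(y),\qquad H(y)=2A_2(y)M+B_2(y).
\]
Projection is nonexpansive, so $\|x_{k+1}-x_k\|_2\le\alpha_k\|G_k\|_2\le\alpha_k(u_{cs}/l_{2s})\|G_k\|_c$. Hence
\[
R_k\le\varphi_1\big(\tfrac12\|G_k\|_c^2+\|G_k\|_cH(Y_{k+1})\big)\le\varphi_1\big(\|G_k\|_c^2+\tfrac12H^2(Y_{k+1})\big).
\]
By Assumptions \ref{as:F}--\ref{as:M}, $\E\|G_k\|_c^2\le4(\hat A_1^2M^2+A_3^2M^2+\hat B_1^2+B_3^2)$ and $\frac12\E[H^2(Y_{k+1})]\le4\hat A_2^2M^2+\hat B_2^2$. Thus $\E[R_k]\le4C$.

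\smallskip
\emph{Step 2: the contraction.} Let $q_k=\max\{1-\eta\alpha_k,0\}$. Then
\begin{equation}\label{eq:gap}
\alpha_k\ge q_k\alpha_{k-1}+\alpha_k^2/\tau.
\end{equation}
This follows from \eqref{eq:id} with $\rho=\eta$ if $q_k>0$, and from $\alpha_k\le\tau$ if $q_k=0$. Put $p_k=(1+4\tau)C-h_k$, so that $4\tau C\le p_k\le(2+4\tau)C$. Subtract $(1+4\tau)C\alpha_k$ from both sides of \eqref{eq:step}, and then use \eqref{eq:gap}:
\[
\boxed{\ \psi_{k+1}-\alpha_kp_{k+1}\ \le\ q_k\psi_k-\alpha_kp_k+4C\alpha_k^2\ \le\ q_k\,(\psi_k-\alpha_{k-1}p_k).\ }
\]
Therefore $\psi_{k+1}-\alpha_kp_{k+1}\le q_k\cdots q_0\,\psi_0\le e^{-\eta t_k}\psi_0$, which proves \eqref{eq:main}.

\smallskip
\emph{Parts (a)--(c).} In each part the stated transient is $\varphi_0e^{-\eta T_k}$, which dominates that of \eqref{eq:main}, and $\alpha_0\le1$. It remains to compare the coefficients of $C\alpha_k$.
\begin{enumerate}[(a)]
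\item Take $\delta=0$. If $\alpha\le1/4$, then $2+4\tau\le3+4/\eta$. If $\alpha>1/4$, the claim is trivial, since $\|x_{k+1}-x^*\|_c^2\le M^2\le C/2\le3C\alpha$.
\item Take $\delta=1/\alpha$ and write $\theta=1/(\eta-\delta)=\alpha/(\eta\alpha-1)\ge1/\eta$. Then $2+4\tau\le6+4\theta\le(4+6\eta)\theta\le4e(6+4\eta)\theta$.
\item The mean value theorem allows $\delta=\xi K^{\xi-1}/\alpha\le\eta/2$. Then $2+4\tau\le6+8/\eta\le2(6+4\kappa)/\eta$.\qedhere
\end{enumerate}
\end{proof}

The main theorem is now proved. Without projection, $h_k$ and $\E[R_k]$ may grow with $\psi_k$, and we give up part of the drift to absorb this growth.

\begin{proof}[Proof of Theorem \ref{thm:bdd}]
The hypothesis gives $A\varrho_1\alpha_0\le1/2$, where $A\ge4$ and $\varrho_1\ge L\ge2$. For $r=\|x-x^*\|_c$, \eqref{eq:drift} gives $\eta r^2\le Lr(A_1r+B_1)$. Letting $r\to\infty$ shows that $\eta\le LA_1\le A\varrho_1$. So $\alpha_0\le1/2$ and $\eta\alpha_0\le1/2$.

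\smallskip
\emph{Step 1: $|h_k|\le N_k$ and $\E[R_k]\le4N_k$, where $N_k=\frac12\varrho_1(A\psi_k+B)$.}
Let $r=\|x_k-x^*\|_c$, $\gamma=(A_1+A_3)r+B_1+B_3$ and $\nu=r+B_2/A_2$. Then $r\le\min\{\gamma,\nu\}$, $\|G_k\|_c\le\gamma$, $\|V_{x_k}(y)\|_c\le A_2\nu$ and $\|V_{x_{k+1}}(y)\|_c\le A_2(\nu+\gamma/2)$. By \eqref{eq:h} and \eqref{eq:lip},
\[
|h(x_k,Y_k)|\le\varrho_1\gamma\nu\le\tfrac14\varrho_1(\gamma+\nu)^2,\qquad R_k\le\varrho_1(\gamma^2+2\gamma\nu)\le\varrho_1(\gamma+\nu)^2.
\]
Both claims follow from $(\gamma+\nu)^2\le2(Ar^2+B)$.

\smallskip
\emph{Step 2: the offset.} We no longer assume $\delta_k<\eta$, so the offset may have to decay more slowly than $\alpha_k$. Let $\pi_k=\prod_{j=1}^k(1-\eta\alpha_j/2)$ and $\beta_k=\max\{\alpha_k,\alpha_0\pi_k\}$, with $\beta_{-1}=\alpha_0$. For $k\ge1$, the numbers $\delta_k\in[0,\xi/\alpha]$ are non-increasing, by concavity of $t^\xi$. By \eqref{eq:id}, $\alpha_k/\pi_k-\alpha_{k-1}/\pi_{k-1}$ has the sign of $\eta/2-\delta_k$. So the sequence $\alpha_k/\pi_k$, which starts at $\alpha_0$, never falls after it has risen. Hence $\beta_k/\pi_k$ is non-decreasing, and $\beta_k\ge(1-\eta\alpha_k/2)\beta_{k-1}$ for all $k\ge0$. With $q_k=1-\frac35\eta\alpha_k>0$, this and \eqref{eq:id} give
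\[
\beta_k-q_k\beta_{k-1}\ge\tfrac{\eta}{10}\alpha_k\alpha_{k-1},\qquad|\alpha_k-q_k\alpha_{k-1}|\le\kappa\alpha_k\alpha_{k-1}.
\]

\emph{Step 3: the contraction.} Let $b=5(4+\kappa)B\varrho_1/\eta$ and $W_k=\psi_k+\alpha_{k-1}h_k-b\beta_{k-1}$. By \eqref{eq:step},
\begin{align*}
W_{k+1}-q_kW_k&\le-\tfrac25\eta\alpha_k\psi_k+\alpha_k\alpha_{k-1}\big((4+\kappa)N_k-\tfrac{\eta}{10}b\big)\\
&=\alpha_k\psi_k\big(\tfrac12(4+\kappa)A\varrho_1\alpha_{k-1}-\tfrac25\eta\big)\le0,
\end{align*}
because $(4+\kappa)/(5+2\kappa)\le4/5$. Step 1 also gives $\alpha_{k-1}|h_k|\le\frac14\psi_k+\frac1{10}b\alpha_{k-1}$. Thus $W_0\le\frac54\psi_0$, and
\[
\tfrac34\psi_{k+1}\le\tfrac54\psi_0e^{-\eta t_k/2}+b\alpha_0\pi_k+\tfrac{11}{10}b\alpha_k.
\]
Here $b\alpha_0\le4B/A\le B$ and $\pi_k\le e^{1/4}e^{-\eta t_k/2}$. So $\psi_{k+1}\le2(\psi_0+B)e^{-\eta t_k/2}+\frac85b\alpha_k$, and $2(\psi_0+B)\le\varrho_0$.
\end{proof}

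\section{Counterexamples Concerning the Hypotheses}
The proofs above do not use this appendix. In both examples all norms are Euclidean and $x^*=0$. The state space can be made unbounded by appending an independent i.i.d.\ coordinate that $F$ ignores.

\subsection{The quadratic upper bound alone is not enough}\label{app:smooth}
Let $\X\subset\R^2$ be the ball of radius $2$ about $0$, and take $M_k=0$, $Y_k=(-1)^k$ and $\alpha_k\equiv\alpha\le1/2$. For $x=(a,b)$, let
\[
\Phi(x)=\|x\|^2-\sqrt{a^2b^2+\alpha^2\|x\|^4}=\min_\omega\big\{\|x\|^2-ab\cos\omega-\alpha\|x\|^2\sin\omega\big\}.
\]
This function is differentiable and is a minimum of quadratics with Hessians at most $4I$, so \eqref{eq:upper} holds with $L_s=4$. It satisfies \eqref{eq:equiv} with $l=1$ and $u=4$. It is homogeneous of degree two, which gives \eqref{eq:proj}.

Let $z_\pm=(1,\pm\alpha)$. Define $\bar F(z_\pm)=(0,\pm1)$, and $\bar F(x)=-x$ elsewhere. Let $F(x,y)=\bar F(x)-(0,3y)$, so that $V_x(y)=-(0,3y/2)$ solves the Poisson equation. Away from $z_\pm$ we have $\langle\nabla\Phi,\bar F\rangle=-2\Phi$. At $z_\pm$ we have $\langle\nabla\Phi,\bar F\rangle\to-1/\sqrt2$ and $\Phi\to1$ as $\alpha\to0$. So \eqref{eq:drift} holds with $\eta=1/2$ for small $\alpha$, and Assumptions \ref{as:F}--\ref{as:M} hold with constants independent of $\alpha$.

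From $x_0=z_+$ the iterates alternate between $z_+$ and $z_-$, so $\|x_k\|\ge1$ for all $k$. Part (a) of Theorem \ref{thm:main} would give $\limsup_k\|x_k\|^2=O(\alpha)$, which is false for small $\alpha$.

\subsection{Part (c) needs a further condition on the step sizes}\label{app:K}
Let $\X=[-2,2]$, $F(x,y)=-x/2$, $\Phi(x)=x^2$ and $x_0=0$, and let the $M_k$ be independent uniform signs. Take $\eta=\alpha=1$ and $K=2$. The projection is never active, so $v_k=\E[x_k^2]$ satisfies
\[
v_{k+1}=(1-\alpha_k/2)^2v_k+\alpha_k^2\ge(1-\alpha_k)v_k+\alpha_k^2.
\]
For $\xi=1$ this reads $(k+2)v_{k+1}\ge(k+1)v_k+1/(k+2)$, so $(k+2)v_{k+1}\to\infty$. Suppose part (c) held without its last condition on $K$. It would then apply to every $\xi\in(0,1)$. Fixing $k$ and letting $\xi\uparrow1$ would give $(k+2)v_{k+1}\le2\varphi_0+29C$ at $\xi=1$, for every $k$. This is a contradiction.

\end{document}
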